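# Feature learning at logarithmic depth in sigmoidal networks near criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide Bayesian network is commonly expected to behave like its Gaussian process (NNGP) while its depth $L$ is small compared with its width $N$. We prove that this can fail already at depth $\xi\ln N$, where $\xi$ is the correlation depth of the ordered phase. We consider the standard parametrization, activations such as erf or tanh, and a fixed set of distinct normalized inputs with binary labels, and let $N\to\infty$ with $L\sim\tau\ln N$. For $\tau<\xi$, and for every $\tau$ at criticality or in the chaotic phase, the posterior kernels are those of the NNGP. For $\tau>\xi$ we describe the posterior whenever $1/\xi-1/\tau$ is below a constant; near criticality this includes every $\tau>\xi$. If the regularization noise is below an explicit threshold of order $1/(NL)$, the output kernel aligns perfectly with the target, and the bulk of the layers follows a non-Gaussian stationary solution of the forward-backward kernel equations. For polynomially smaller noise, the ratio of within-class to between-class distances decays geometrically across layers at an explicit rate. Above the noise threshold, a first-order transition returns the kernels to the NNGP and the labels are not fitted.

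## 1 Introduction

A theory of feature learning should say when the hidden layers of a network adapt to the labels and what they become. Fischer et al. (2024) approached both questions through forward-backward equations for the posterior kernels of deep non-linear networks, which they solved to first order in the conjugate kernel. They argued that adaptation is driven by kernel fluctuations and is therefore tied to the edge of chaos. In their experiments, however, adaptation keeps growing as the weight variance is lowered into the ordered phase, and then drops abruptly.

We show that this picture is the phase diagram of an asymptotically solvable regime. In the ordered phase, squared distances between inputs shrink by a factor $\mathrm e^{-1/\xi}$ per layer. Fitting the labels with the readout alone then costs a log-probability of order $\mathrm e^{L/\xi}$, whereas deforming a hidden layer costs order $N$. The two costs meet at $L=\xi\ln N$, long before typical kernel fluctuations become visible.

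For sigmoidal activations and a fixed, normalized binary training set, we prove:

- a sharp threshold $L=\xi\ln(N/\gamma_0)$ for the breakdown of the NNGP kernels at small noise, where $\gamma_0$ is the feature scale;
- perfect alignment with the target in a strip above this threshold, together with the log-evidence up to order $N$;
- a law of equi-separation in this strip for sufficiently small noise, with its rate given by three scalar equations;
- a first-order transition at which learning stops.

Near criticality the strip contains all larger logarithmic depths.

## 2 Related works

The ordered and chaotic phases and the depth scale $\xi$ are due to Poole et al. (2016) and Schoenholz et al. (2017). At fixed depth the posterior converges to that of the NNGP (Lee et al., 2018; Hron et al., 2020), and at criticality the corrections are organized by $L/N$ (Roberts et al., 2022).

Deep linear networks have been solved beyond this limit (Li & Sompolinsky, 2021; Hanin & Zlokapa, 2023). The competition between a small prior output scale and the cost of deforming layers is already visible there. For non-linear networks of growing depth, Hanin & Zlokapa (2024) and Hanin & Jiang (2026) treat shaped activations, which approach the identity, with explicit results at first order in $LP/N$. Our activation is fixed and the deformation of a layer stays of order one.

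Adaptive-kernel equations were derived by Seroussi et al. (2023), Fischer et al. (2024) and Lauditi et al. (2025), among others. Large deviation principles of this kind are theorems at fixed depth (Macci et al., 2024; Andreis et al., 2025; Papagiannouli et al., 2026), where feature learning requires rescaling the output with $N$. First-order transitions are known for deep linear models (Ziyin & Ueda, 2023) and in the mean-field theory of grokking (Rubin et al., 2024).

Papyan et al. (2020) observed the collapse of within-class variability, and He & Su (2023) observed that it proceeds geometrically across layers. For linear networks, geometric laws were derived by Wang et al. (2023) and, within a kernel theory, by Gawade et al. (2026). The latter is the closest predecessor of our Theorem 2. Shi et al. (2025) give a phenomenological non-linear model. Last-layer collapse has been proved for networks ending in linear layers (Jacot et al., 2025) and for regularized residual networks (Súkeník et al., 2025). We know of no earlier derivation of the phase diagram below, or of the layerwise law for the posterior of a sigmoidal network.

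Our proofs use two classical ideas: Cramér's change of measure, and the dissipativity argument behind turnpike theorems in optimal control (Grüne & Müller, 2016).

## 3 Theory of the Bayesian posterior at logarithmic depth

We study the network of Fischer et al. (2024),
$$
h^{(0)}_\alpha=W^{(0)}x_\alpha+b^{(0)},\qquad h^{(l)}_\alpha=W^{(l)}\phi(h^{(l-1)}_\alpha)+b^{(l)},\qquad f_\alpha=h^{(L)}_\alpha\in\mathbb R,
$$
with hidden width $N$ and independent centered Gaussian priors. Biases have variance $g_b>0$ and hidden weights have variance $g/N$, where $g$ lies in a fixed compact interval $\mathcal G\subset(0,\infty)$. Readout weights have variance $g/(\gamma_0N)$, with $\gamma_0\ge1$ and $\limsup\ln\gamma_0/\ln N<1$. The standard parametrization is $\gamma_0=1$.

The activation $\phi$ is odd, bounded and smooth with bounded derivatives, and $\phi'$ is positive and non-increasing on $[0,\infty)$. Both erf and tanh qualify. The labels $Y\in\{\pm1\}^P$ contain both classes, and $P\ge3$ is fixed. We write $V=\sum_\alpha(Y_\alpha-\bar Y)^2$, where $\bar Y$ is the mean label. The likelihood is Gaussian with variance $\kappa$, where $\mathrm e^{-\sqrt N}\le\kappa\le1$.

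### 3.1 Kernels and distances

Given the earlier layers, the neurons of hidden layer $l$ are independent $\mathcal N(0,C^{(l)})$ vectors in $\mathbb R^P$. Here $C^{(0)}$ is the input kernel and
$$
C^{(l+1)}_{\alpha\beta}=g_b+\frac gN\,\phi(h^{(l)}_\alpha)\cdot\phi(h^{(l)}_\beta).
$$
For a pair $e=(\alpha,\beta)$ we call $d^{(l)}_e=C^{(l)}_{\alpha\alpha}+C^{(l)}_{\beta\beta}-2C^{(l)}_{\alpha\beta}$ its distance. The NNGP values are written $\bar C^{(l)}$ and $\bar d^{(l)}_e$.

For standard normal $\zeta$, put
$$
Q(q)=g_b+g\,\mathbb E\phi(\sqrt q\zeta)^2,\qquad \chi(q)=g\,\mathbb E\phi'(\sqrt q\zeta)^2 .
$$
Let $q_*$ be the unique fixed point of $Q$, and let $\chi=\chi(q_*)$. The correlation depth is $\xi=-1/\ln\chi$ in the ordered phase $\chi<1$. We set $\xi=\infty$ if $\chi\ge1$.

Following Fischer et al., we normalize the inputs so that $C^{(0)}_{\alpha\alpha}=q_*$. We also assume $d^{(0)}_e\ge d_{\min}>0$ for all pairs. No separability is needed.

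### 3.2 Stationary solution of the forward-backward equations

When two inputs are close, a neuron is described by their common preactivation $m$ and their standardized difference $z$. Let $m\sim\mathcal N(0,q)$ and $z\sim\mathcal N(0,1)$ be independent, and define
$$
\psi=\sqrt g\,\phi'(m)z,\quad \sigma=g_b+g\phi(m)^2,\quad k_0=\ln\mathbb E\,\mathrm e^{t\psi^2-u\sigma},\quad \langle\Phi\rangle=\mathbb E\big[\Phi\,\mathrm e^{t\psi^2-u\sigma-k_0}\big].
$$
For a prescribed gain $\mathrm e^\lambda$ per layer, consider the following equations for $(t,u,q)$:
$$
\langle\psi^2\rangle=\mathrm e^\lambda,\qquad\langle\sigma\rangle=q,\qquad u=-\partial_qk_0 .\tag{1}
$$
The first two propagate the kernel forward, and the third propagates its conjugate backward. They are the layer-independent form of the equations of Fischer et al. for nearby inputs, but our proofs do not presuppose those equations. Define
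$$
s=t\mathrm e^\lambda,\qquad I=s-uq-k_0,\qquad r=\ln\frac{\langle\psi^2\rangle}{\langle g\phi'(m)^2\rangle}.
$$
Thus $I$ is the relative entropy of one tilted neuron.

**Lemma 1.** *Write $\lambda=\ln\chi+\delta$. For small $\delta$, uniformly in $g\in\mathcal G$, (1) has a unique solution near $(0,0,q_*)$. It is smooth in $\delta$, it satisfies $dI/d\lambda=s$, and*
$$
s=\frac\delta v+O(\delta^2),\qquad I=\frac{\delta^2}{2v}+O(\delta^3),\qquad r=\frac{2\,\mathbb E\phi'(m)^4}{(\mathbb E\phi'(m)^2)^2}\,\frac\delta v+O(\delta^2).
$$
*Here $v=\chi^{-2}\operatorname{Var}(\psi^2+\mu\sigma)\ge2$ and $\mu=\chi'(q_*)/(1-Q'(q_*))$. The moments are untilted and taken at $q=q_*$.*

### 3.3 Phase diagram

Fix $g\in\mathcal G$ and $\tau\in(0,\infty)$, and let $N\to\infty$ with
$$
L=\lceil\tau\ln(N/\gamma_0)\rceil,\qquad\delta=\frac1\xi-\frac1\tau .
$$
When $\delta>0$, we evaluate $s,I,r$ at $\lambda=-1/\tau$. Limits of random quantities are in posterior probability.

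We call the network *lazy* if $C^{(l)}_{\alpha\alpha}\to q_*$ and $d^{(l)}_e/\bar d^{(l)}_e\to1$, uniformly over inputs, pairs and $l\le L$. The centered kernel alignment (CKA) is the cosine between two matrices after centering their rows and columns.

**Theorem 1.** *There is $\delta_0>0$, depending only on $\phi,g_b,\mathcal G,P,d_{\min}$, such that the following holds.*

*(a) If $\tau<\xi$, the network is lazy.*

*(b) If $0<\delta\le\delta_0$ and $\limsup\kappa NL<V/(2I)$, then $f\to Y$ and $\operatorname{CKA}(C^{(L)},YY^{\mathsf T})\to1$. Moreover, for large $N$,*
$$
\ln p(Y|X)=-N\big(LI+s\ln(\xi/s)+O(s)\big).
$$

*(c) If $0<\delta\le\delta_0$ and $\liminf\kappa NL>V/(2I)$, the network is lazy and $f_\alpha-f_\beta\to0$ for all pairs.*

*In (a) and (c) the alignment stays bounded away from one.*

The constant $\delta_0$ does not shrink as $g$ approaches the critical point. Once $\xi\ge1/\delta_0$, the condition on $\delta$ holds for every $\tau>\xi$.

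### 3.4 Features in the hidden layers

For $e=(\alpha,\beta)$ and a neuron $h$ of layer $l$, let $m_e=(h_\alpha+h_\beta)/2$ and $z_e=(h_\alpha-h_\beta)/(d_e^{(l)})^{1/2}$. We write $[\,\cdot\,]_l$ for the average over the $N$ neurons of that layer.

**Theorem 2.** *In the setting of Theorem 1(b), let $\Phi(m,z)$ be either $z^2$ or a bounded smooth function with bounded derivatives. There is $M$, independent of $N$, such that with posterior probability tending to one the following holds for every between-class pair $e$.*

*(i) $\ |\ln d^{(l)}_e+l/\tau|\le M\sqrt l\ $ for $1\le l\le L$.*

*(ii) $\ \sum_{l<L}\big([\Phi(m_e,z_e)]_l-\langle\Phi\rangle\big)^2\le M$.*

*(iii) If in addition $\kappa N\le\mathrm e^{-rL}$, then for every within-class pair $e'$,*
$$
\Big|\ln\frac{d^{(l)}_{e'}}{d^{(l)}_e}+rl\Big|\le M\sqrt l\qquad\text{for }1\le l\le L .
$$

By (i), the posterior replaces the correlation depth $\xi$ by $\tau$ along the direction that separates the classes.

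By (ii), only boundedly many layers deviate from the stationary law by more than any given tolerance. Integrating over $z$ gives $\langle z^2\rangle=1+2s$. In all other layers, the weight matrix therefore stretches the squared class difference by about $1+2s$ times its prior value. This change persists as $N\to\infty$, even for $\gamma_0=1$.

Statement (iii) is the law of equi-separation. Once the ratio in (iii) is small, it is comparable to the ratio of the traces of the within-class and between-class covariances. That is the measure used by Wang et al. (2023) and Shi et al. (2025).

## 4 Interplay between depth, criticality and noise

### 4.1 Learning occupies a window on the ordered side

Suppose that $\kappa NL$ has a large finite limit, so that the transition falls inside the strip of Theorem 1. By Lemma 1, to leading order in the width of the window, the learning phase within the strip is
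$$
\frac{\ln(N/\gamma_0)}L<\frac1{\xi(g)}<\frac{\ln(N/\gamma_0)}L+\sqrt{\frac{vV}{\kappa NL}} .\tag{2}
$$
The critical point lies outside this window. A larger feature scale moves the window towards it, and larger kernel fluctuations $v$ widen the window. Thus (2) gives a quantitative form to the trade-off described by Fischer et al.

### 4.2 Learning stops at a first-order transition

At the left end of (2), the deformation $s$ and the rate $r$ grow continuously from zero. At the right end they jump back to zero, and the two states are separated by a barrier. Let $\mathbb Q$ be the posterior, and let $\hat\eta^2=\max_ed^{(L)}_e/\gamma_0$.

**Corollary 3.** *Let $0<\delta\le\delta_0$ and let $\kappa NL$ have a positive finite limit. For every $I'<I$ there are $\theta'\in(1/\tau,1/\xi)$ and $a\in(0,1)$ such that, for large $N$,*
$$
\mathbb Q\big(\mathrm e^{-\theta'L}/\gamma_0<\hat\eta^2\le a\kappa\big)\le\mathrm e^{-NLI'}\,\mathbb Q\big(\hat\eta^2\le\mathrm e^{-\theta'L}/\gamma_0\big).
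$$

The NNGP kernel lies in the set on the right, while the learned state has $\hat\eta^2\ge\kappa$. Every continuous path between them crosses the set on the left.

## 5 Discussion

In the regime studied here, a small ratio $L/N$ does not guarantee lazy learning. Contraction in the ordered phase acts as a feature scale that grows exponentially with depth. Once it exceeds the width, the posterior is carried by a rare fluctuation that is spread evenly over the layers.

**Limitations.** The number of samples is fixed, and $\delta_0$ is not explicit. Far from criticality we cover only a strip above the threshold. We do not treat the phase boundaries themselves, test error, or training times. The experiments of Fischer et al. have $V/(\kappa NL)$ of order one, so their agreement with (2) is only qualitative.

**Outlook.** Predictions on new inputs should be decided in the first layers, before the stationary solution takes over. Describing these layers requires the $O(sN)$ term of the log-evidence, which Theorem 1 bounds but does not identify.

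## References

- Andreis, Bassetti, Hirsch (2025). LDP for the covariance process in fully connected neural networks.
- Fischer, Lindner, Dahmen, Ringel, Krämer, Helias (2024). Critical feature learning in deep neural networks. arXiv:2405.10761.
- Gawade, Fischer, Wolf, Szczurek (2026). A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820.
- Grüne, Müller (2016). On the relation between strict dissipativity and turnpike properties. Systems & Control Letters 90.
- Hanin, Jiang (2026). Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860.
- Hanin, Zlokapa (2023). Bayesian interpolation with deep linear networks. arXiv:2212.14457.
- Hanin, Zlokapa (2024). Bayesian inference with deep weakly nonlinear networks. arXiv:2405.16630.
- He, Su (2023). A law of data separation in deep learning. PNAS 120.
- Hron, Bahri, Novak, Pennington, Sohl-Dickstein (2020). Exact posterior distributions of wide Bayesian neural networks.
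- Jacot, Súkeník, Wang, Mondelli (2025). Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.
- Lauditi, Bordelon, Pehlevan (2025). Adaptive kernel predictors from feature-learning infinite limits of neural networks. ICML.
- Lee et al. (2018). Deep neural networks as Gaussian processes. ICLR.
- Li, Sompolinsky (2021). Statistical mechanics of deep linear neural networks. Phys. Rev. X 11.
- Macci, Pacchiarotti, Torrisi (2024). Large and moderate deviations for Gaussian neural networks.
- Papagiannouli, Trevisan, Zito (2026). Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 117.
- Poole et al. (2016). Exponential expressivity in deep neural networks through transient chaos. NeurIPS.
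- Price (1958). A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans. Inf. Theory 4.
- Roberts, Yaida, Hanin (2022). The Principles of Deep Learning Theory. arXiv:2106.10165.
- Rubin, Seroussi, Ringel (2024). Grokking as a first order phase transition in two layer networks. ICLR.
- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein (2017). Deep information propagation. ICLR.
- Seroussi, Naveh, Ringel (2023). Separation of scales and a thermodynamic description of feature learning in some CNNs. Nat. Commun. 14.
- Shi, Pan, Dokmanić (2025). Spring-block theory of feature learning in deep neural networks. arXiv:2407.19353.
- Súkeník, Lampert, Mondelli (2025). Neural collapse is globally optimal in deep regularized ResNets and transformers.
- Wang et al. (2023). Understanding deep representation learning via layerwise feature compression and discrimination. arXiv:2311.02960.
- Ziyin, Ueda (2023). Zeroth, first, and second-order phase transitions in deep neural networks. Phys. Rev. Research 5.

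# Appendix

The proof compares the posterior with explicit laws under which the neurons of each layer are conditionally independent. Appendix C analyses these laws. Appendix D bounds the evidence with an error $O(sN)$ that does not grow with depth. Appendix F turns this precision into statements about individual layers.

Constants $c,K>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\phi,g_b,\mathcal G,P,d_{\min}$. They may change from line to line. Constants $M$ may also depend on $g$, $\tau$ and $\Phi$. We decrease $\delta_0$ finitely many times and always take $N$ large. We write $\varepsilon=1/\xi\le K$ and $\theta=1/\tau$. Every kernel satisfies $C\succeq g_b\mathbf 1\mathbf 1^{\mathsf T}$ and $C_{\alpha\alpha}\le K$, and almost surely all distances are positive.

We use Price's theorem (Price, 1958) in the following form. Along a segment of covariance matrices with direction $\Sigma'$, the derivative of a centered Gaussian expectation $\mathbb E\Phi$ is $\frac12\sum_{ij}\Sigma'_{ij}\mathbb E\,\partial_i\partial_j\Phi$. This holds, also for singular covariances, when $\Phi$ and its derivatives grow at most like $\exp(c|x|^2)$ with $c$ small.

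## A The stationary solution

The function $Q$ is increasing. The ratio $a(q)=(Q(q)-g_b)/q$ is non-increasing, because $\phi(x)/x$ is non-increasing in $|x|$. Hence
$$
|Q(x)-Q(q)|\le a(q)|x-q|,\qquad a(q_*)=1-g_b/q_*\le1-c .\tag{3}
$$

**Proof of Lemma 1.** At $\delta=0$ the point $(0,0,q_*)$ solves (1). The linearized third equation is $u=-\chi't+Q'u$, so $u=-\mu t$. The other two then become
$$
(1-Q')(q-q_*)=t\operatorname{Cov}(\sigma,\psi^2+\mu\sigma),
$$
$$
\chi\delta=\chi'(q_*)(q-q_*)+t\operatorname{Cov}(\psi^2,\psi^2+\mu\sigma)=t\chi^2v .
$$
Conditioning on $m$ gives $\chi^2v\ge2g^2\mathbb E\phi'^4\ge2\chi^2$. The linearization is therefore invertible, and the implicit function theorem applies uniformly on $\mathcal G$.

The expansions of $s$ and $r$ follow from $t=\delta/(\chi v)+O(\delta^2)$ and $\langle g\phi'^2(z^2-1)\rangle=2tg^2\mathbb E\phi'^4+O(\delta^2)$. Along the solution, $dk_0=\mathrm e^\lambda dt-q\,du-u\,dq$. This gives $dI=s\,d\lambda$ and the expansion of $I$. ∎

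In particular $s\asymp t\asymp r\asymp\delta$ and $u=O(\delta)$. We abbreviate $A=\mathrm e^\lambda$ and $B=\mathrm e^{\lambda-r}$.

## B Distances under the NNGP

Let $F_q(d)=g\,\mathbb E(\phi(h)-\phi(h'))^2$, where $h,h'$ have variance $q$ and covariance $q-d/2$. With $F=F_{q_*}$ we have $\bar d^{(l+1)}_e=F(\bar d^{(l)}_e)$. Put $\bar\eta_l^2=\max_e\bar d^{(l)}_e$.

**Lemma 4.**

*(i) For $g_b\le q\le K$ and $0<d\le4q$, the map $F_q$ is increasing and*
$$\max\{c,\chi(q)-Kd\}\le F_q(d)/d\le\chi(q)-cd.$$

*(ii) $F$ is concave on $[0,2q_*]$, and $\bar\eta^2_l\le2(q_*-g_b)$ for $l\ge K$.*

*(iii) If $\chi\le1$ and $l\ge K$, then $c\chi^l/l\le\bar\eta_l^2\le K/l$ and*
$$
x^{\mathsf T}\bar C^{(l)}x\ge c\,\bar\eta_l^2|x|^2\quad\text{whenever }\textstyle\sum_\alpha x_\alpha=0.\tag{4}
$$
*If $\chi>1$, then $\bar\eta_l$ has a positive limit and (4) holds for large $l$.*

**Proof.** (i) Price's theorem gives
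$$
F_q'(d)=g\,\mathbb E\phi'(h)\phi'(h')=\chi(q)-\tfrac g2\,\mathbb E(\phi'(h)-\phi'(h'))^2 .
$$
The middle expression is at least $c$. The last expectation is non-negative and at most $Kd$. It is at least $cd$ for small $d$, since its derivative at zero is $\mathbb E\phi''^2>0$. Integrating proves (i).

(ii) By the Hermite expansion, covariances are mapped by $\Lambda(x)=g_b+\sum_{k\text{ odd}}a_kx^k$. Here $a_k\ge0$, and infinitely many $a_k$ are positive. Since $F(d)=2q_*-2\Lambda(q_*-d/2)$, concavity follows. Also $\Lambda(x)\ge g_b+\min(x,0)$, so all covariances are at least $g_b$ after boundedly many steps.

(iii) If all distances lie within a factor $1-1/(2P)$ of the largest, then (4) follows from $x^{\mathsf T}Cx=-\frac12\sum x_\alpha x_\beta d_{\alpha\beta}$. For $\chi>1$, part (ii) shows that all distances tend to the unique positive fixed point of $F$. This settles that case.

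Let $\chi\le1$. By (i), $1/d+c\le1/F(d)\le(1/d+K)/\chi$, and iterating gives the bounds on $\bar\eta_l$. It also gives $n\le K$ with $F^n(4q_*)\le d_{\min}$. Every $\bar d_e^{(l)}$ then lies between $F^{l+n}(4q_*)$ and $F^l(4q_*)$, whose ratio is at least $(\chi-K/l)^n$. This proves (4) when $\chi\ge1-c_1$, for a small constant $c_1$.

It remains to treat $\chi\le1-c_1$. If $C=x\mathbf 1\mathbf 1^{\mathsf T}+H$ with $x\ge0$ and $H\succeq0$, the Schur product theorem gives
$$
\Lambda(C)\succeq\Lambda(x)\mathbf 1\mathbf 1^{\mathsf T}+\Lambda'(x)H,
$$
where $\Lambda$ acts entrywise. The off-diagonal entries of $C^{(0)}$ have modulus at most $q_*-c$, so its high Schur powers are positive definite. By compactness, $\bar C^{(1)}-g_b\mathbf 1\mathbf 1^{\mathsf T}\succeq c\,\mathrm{Id}$.

Now iterate from $x_1=g_b$ with $x_{l+1}=\Lambda(x_l)$. By (i) and its proof, $q_*-x_l\le K\chi^l$ and $\Lambda'(x_l)\ge\max\{c,\chi-K\chi^l\}$. Hence $\bar C^{(l)}\succeq c\chi^l\,\mathrm{Id}$. Since $\bar\eta_l^2\le K\chi^l$, this gives (4). ∎

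## C Tilted layers

Consider a layer with kernel $C$. For $e=(\alpha,\beta)$ let
$$
\eta_e=\sqrt{d_e},\qquad\rho_e=\mathbb E\,m_ez_e=\frac{C_{\alpha\alpha}-C_{\beta\beta}}{2\eta_e},\qquad\Gamma_{ee'}=\mathbb E\,z_ez_{e'} .
$$
All of these are bounded. Define the observables
$$
\sigma_\alpha=g_b+g\phi(h_\alpha)^2,\qquad\psi_e=\sqrt g\,\frac{\phi(h_\alpha)-\phi(h_\beta)}{\eta_e},\qquad\nu_e=\frac{\sigma_\alpha-\sigma_\beta}{2\eta_e}.
$$
The next layer, marked by $+$, is given exactly by
$$
C^+_{\alpha\alpha}=[\sigma_\alpha],\quad d^+_e=d_e[\psi_e^2],\quad\rho^+_e=\frac{[\nu_e]}{[\psi_e^2]^{1/2}},\quad\Gamma^+_{ee'}=\frac{[\psi_e\psi_{e'}]}{[\psi_e^2]^{1/2}[\psi_{e'}^2]^{1/2}} .\tag{5}
$$

A *tilted layer* has independent neurons with density proportional to $\mathrm e^U$ with respect to $\mathcal N(0,C)$. We denote its expectation by $\langle\cdot\rangle_C$. Take $(t,u,q)$ from Lemma 1 with a parameter $\delta\in[0,2\delta_0]$. Choose a pair $e_0=(\alpha,\beta)$ and put $m=m_{e_0}$. We use two tilts:

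- the *pair tilt* $U=t\psi_{e_0}^2-u(\sigma_\alpha+\sigma_\beta)/2$, for which we put $z=z_{e_0}$;
- the *linear tilt* $U=t\psi(m,z)^2-u\sigma(m)$, where $z$ is a unit-variance combination of the $z_e$ with coefficients bounded by $K$.

The prior is the case $\delta=0$. Fix a set of inputs that contains those on which $U$ depends. Taking maxima within this set, put
$$
p=\max|C_{\alpha\alpha}-q|,\qquad\varrho=\max|\rho_e|,\qquad\eta=\max\eta_e,\qquad\Xi=p+\varrho^2+\eta^2 .
$$

**Lemma 5.** *For inputs in this set, and with $\Gamma_e=\mathbb E\,zz_e$,*
$$
\langle\sigma_\alpha\rangle_C=q+Q(C_{\alpha\alpha})-Q(q)+O(\delta\Xi),\qquad\langle\nu_e\rangle_C=\mathbb E\nu_e+O(\delta(\varrho+\eta)),
$$
$$
\langle\psi_e\psi_{e'}\rangle_C=\tilde B\,\Gamma_{ee'}+(\tilde A-\tilde B)\Gamma_e\Gamma_{e'}+O(\varrho^2+\eta^2).\tag{6}
$$
*Here $\tilde A=A+O(\Xi)$ and $\tilde B=B+O(\Xi)$ do not depend on $e,e'$. The relative entropy of one neuron is $I+O(\delta\Xi)$.*

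**Proof.** Each $h_\alpha$ equals $m$ plus a fixed linear combination of the products $\eta_ez_e$. Moreover,
$$
\psi_e=\sqrt g\,z_e\!\int_{-1/2}^{1/2}\!\phi'(m_e+x\eta_ez_e)\,dx,\qquad\nu_e=gz_e\!\int_{-1/2}^{1/2}\!(\phi\phi')(m_e+x\eta_ez_e)\,dx .
$$
All observables are thus smooth functions of $m,(z_e),(\eta_e)$ with polynomially bounded derivatives, and $|U|\le K\delta(1+\sum z_e^2)$.

By Price's theorem, tilted averages and $\ln\mathbb E\mathrm e^U$ have bounded derivatives in $t,u,(\eta_e)$, $\operatorname{Var}m$ and $(\mathbb E\,mz_e)$. We treat these as independent parameters and keep $\Gamma$ fixed. The difference between a tilted and an untilted average vanishes at $t=u=0$. It is therefore $O(\delta)$, and so are its derivatives in the remaining parameters. The same holds for the relative entropy.

Reversing the signs of all $\eta_e$ and $\mathbb E\,mz_e$ amounts to substituting $-z_e$ for $z_e$. This preserves $h_\alpha$ and $U$, and reverses $\psi_e$ and $\nu_e$. The averages of $\nu_e$ are thus odd under the reversal, and the other quantities in the lemma are even.

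Now expand around $\eta_e=\mathbb E\,mz_e=0$, using $\mathbb E\,mz_e=\rho_e+O(\eta)$ and $\operatorname{Var}m=q+O(p+\eta^2)$. At the expansion point, $\psi_e=\sqrt g\phi'(m)z_e$ and $z_e-\Gamma_ez$ is independent of $(m,z)$. This gives the form of (6), and (1) gives the leading values. ∎

From now on, $\Pi$ denotes a law under which each layer, given the earlier ones, is a tilted layer. For an observable $\Phi$, which may depend on the earlier layers, let $\Delta_l(\Phi)=[\Phi]_l-\langle\Phi\rangle_{C^{(l)}}$.

**Lemma 6.** *Let $0<\omega\le1$. If $\langle\Phi^4\rangle_C\le K$ and $|\Phi|\le K(1+\sum z_e^2)/\omega$, then*
$$
\mathbb E_\Pi\exp\Big(cN\sum_{l<L}\min\{\Delta_l(\Phi)^2,\omega|\Delta_l(\Phi)|\}\Big)\le3^L,
$$
*with $c$ independent of $\omega$.*

**Proof.** Center $\Phi$. For $|x|\le c\omega$, Cauchy–Schwarz gives
$$
\langle\mathrm e^{x\Phi}\rangle_C\le1+x^2\langle\Phi^4\rangle_C^{1/2}\langle\mathrm e^{2|x\Phi|}\rangle_C^{1/2}\le\mathrm e^{Kx^2}.
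$$
By Chernoff's bound, the conditional probability of $|\Delta_l(\Phi)|>y$ is at most $2\exp(-c'N\min\{y^2,\omega y\})$. With $c=c'/2$, each layer therefore contributes a conditional factor of at most $3$. ∎

Let $\Delta_l$ be the largest $|\Delta_l(\Phi)|$ over all observables $\sigma_\alpha,\nu_e,\psi_e\psi_{e'}$. By Hölder's inequality there is a constant $c_*$ with
$$
\mathbb E_\Pi\,\mathrm e^{2c_*N\mathcal E}\le3^L,\qquad\mathcal E:=\sum_{l<L}\min\{\Delta_l^2,\Delta_l\}.\tag{7}
$$

**Lemma 7.** *Let layer $l$ have parameter $\delta^{(l)}$, with layer $0$ untilted and $\delta^{(L)}=\delta^{(L-1)}$. Put $j_l=\min\{\Delta_l,1\}+|\delta^{(l+1)}-\delta^{(l)}|$. For every outcome and every $n\le L$,*
$$
\sum_{l\le n}(p_l^2+\varrho_l^2)\le K\sum_{l<n}\big((\delta^{(l)}\eta_l)^2+j_l^2\big),\qquad\sum_{l\le n}p_l\le K\sum_{l<n}\big(\delta^{(l)}\eta_l^2+j_l\big).
$$

**Proof.** We drop layer indices and claim that, for a constant $a<1$,
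$$
p^+\le ap+K\delta(\varrho^2+\eta^2)+Kj,\qquad\varrho^+\le a\varrho+K(p+\delta\eta+j).\tag{8}
$$
The first inequality follows from (3), (5) and Lemma 5.

For the second, fix $e$ and a small constant $c_0$. If $p$ or $\Delta$ exceeds $c_0$, the claim follows from boundedness. Otherwise $[\psi_e^2]\ge c$, because $\mathbb E\psi_e^2$ is positive and continuous on a compact parameter set. The mean value theorem gives $|\mathbb E\nu_e|\le(Q'(q)+Kp)|\rho_e|$. If $\eta_e\ge c_0$, then $|\rho_e|\le p/c_0$, and the claim follows from (5) and Lemma 5.

In the remaining case, put $J=g\,\mathbb E[\phi'(\sqrt q\zeta)^2\zeta^2]$. Since $\phi'^2$ is non-increasing in the modulus of its argument, $J\le\chi(q)$. At $\eta_e=0$ and $\operatorname{Var}m_e=q$, the mean $\mathbb E\psi_e^2$ is a convex combination of $J$ and $\chi(q)$. Hence $[\psi_e^2]\ge J-K(c_0+\delta)$. By Cauchy–Schwarz,
$$
Q'(q)^2=\frac{g^2}q\big(\mathbb E[(\phi\phi')(\sqrt q\zeta)\,\zeta]\big)^2\le a(q)J .
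$$
Since $a(q)\le1-c$, this proves (8) for small $c_0$ and $\delta_0$.

For a small constant $c_2$, the combination $w=p+c_2\varrho$ now satisfies $w^+\le(1-c)w+K(\delta\eta+j)$, and it starts at zero. Young's convolution inequality gives the first assertion. Summing the first inequality of (8) then gives the second. ∎

## D Bounds on the evidence

### D.1 The data term

Let $\mathbb P$ be the prior law of the hidden preactivations. Given these, $f$ is centered Gaussian. Its covariance $\hat C\succeq g_b\mathbf 1\mathbf 1^{\mathsf T}$ has distances $\hat d_e=d_e^{(L)}/\gamma_0$. Put
$$
R=Y^{\mathsf T}(\hat C+\kappa)^{-1}Y=\sup_x\frac{(x\cdot Y)^2}{x^{\mathsf T}(\hat C+\kappa)x},\qquad\ell=\det(1+\hat C/\kappa)^{-1/2}\mathrm e^{-R/2},\tag{9}
$$
and $\mathcal Z=\mathbb E_{\mathbb P}\ell$. Then $d\mathbb Q/d\mathbb P=\ell/\mathcal Z$ and $\ln p(Y|X)=\ln\mathcal Z+O(\sqrt N)$. The determinant factor lies in $[\mathrm e^{-K\sqrt N},1]$.

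Testing (9) with the centered labels and with a pair difference, and using $\hat C\succeq g_b\mathbf 1\mathbf 1^{\mathsf T}$, gives
$$
\frac V\kappa-\frac{K\hat\eta^2}{\kappa^2}\le R\le\frac V\kappa+K,\qquad R\ge\frac4{\hat d_e+2\kappa}\ \text{ for between-class }e.\tag{10}
$$

Choose a between-class pair $e_0$. Let $e_1,\dots,e_{P-2}$ join each remaining input to the member of $e_0$ in its own class. Let $G_l$ be the covariance matrix of these $P-1$ differences under $C^{(l)}$, and define
$$
S(G)=\min\{x^{\mathsf T}Gx:x_0=1\}.
$$
For a zero-sum vector $x\in\mathbb R^P$, the coefficient of $e_0$ in this basis is $\pm x\cdot Y/2$. A general $x$ becomes zero-sum on subtracting $\sum x_\alpha$ from one entry, and $g_b(\sum x_\alpha)^2\le x^{\mathsf T}\hat Cx$. Hence (9) gives
$$
R\le K\big(1+\gamma_0/S(G_L)\big).\tag{11}
$$

### D.2 Lower bound

Write $\mathcal F=LI-\,s\ln(s\varepsilon)$.

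**Proposition 8.** *If $0<\delta\le\delta_0$, then $\mathcal Z\ge\exp(-N(\mathcal F+Ks))$.*

**Proof.** *The tilted law.* Let $n=\lceil K_0\xi\rceil$, where the constant $K_0$ is chosen below. By Lemma 4, the NNGP matrix satisfies $\bar G_n\succeq c_G\operatorname{diag}\bar G_n$, with $c_G\in(0,1]$ independent of $K_0$. Leave the layers $l<n$ untilted. For $n\le l<L$ put
$$
\lambda_l=-\theta-\delta n/l+x_N,\qquad\text{with $x_N$ fixed by}\quad\sum_{n\le l<L}\lambda_l=\ln\frac{\gamma_0}{s\varepsilon N}.
$$
Then $0<x_N\le M\ln L/L$. The parameters $\lambda_l+\varepsilon$ increase within $[0,2\delta]$, and $\lambda_l\le-K_0/(2l)$.

In layer $l$ use the linear tilt, with $z$ the standardized combination of differences that attains $S(G_l)$. Its coefficients are bounded as long as $G_l\succeq\frac14c_G\operatorname{diag}G_l$. If this condition fails, switch the tilt off. Call the resulting law $\Pi$. By Lemma 6, with $\Pi$-probability tending to one, all $\Delta_l$ and $|\Delta_l(U)|$ are at most $N^{-1/3}$. We work on this event.

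*The kernels.* The variable $z$ is uncorrelated with the within-class differences. Its covariance with the difference $e_0$ is $S(G_l)^{1/2}$. Define
$$
T_l(G)=B_lG+(A_l-B_l)S(G)E_{00},
$$
where $E_{00}$ is the matrix unit. This map is homogeneous and monotone in the semidefinite order, and $S(T_lG)=A_lS(G)$. While the tilt is on, (5) and (6) give
$$
\pm\big(G_{l+1}-T_l(G_l)\big)\preceq K(\Xi_l+\Delta_l)\,T_l(G_l).\tag{12}
$$

Let $G^\circ_n=\bar G_n$ and $G^\circ_{l+1}=T_l(G_l^\circ)$. Each step rescales the matrix and adds a non-negative diagonal matrix, so $G^\circ_l\succeq c_G\operatorname{diag}G^\circ_l$. We show by induction that
$$
\tfrac12G_l^\circ\preceq G_l\preceq2G^\circ_l,
$$
which also keeps the tilt on. Since $n$ is fixed, $G_n=\bar G_n+o(1)$. As long as the hypothesis holds,
$$
\eta_l^2\le K\bar\eta_n^2\exp\sum_{n\le i<l}\lambda_i\le\frac Kn\Big(\frac nl\Big)^{K_0/2}.
$$
These bounds sum to at most $K/K_0$. Lemma 7 then gives $\sum_{l\ge n}(\Xi_l+\Delta_l)\le K(1/K_0+\delta)+o(1)$ up to the current layer, with $K$ independent of $K_0$. For large $K_0$ and small $\delta_0$, the factors accumulated from (12) stay within $[\frac12,2]$. This closes the induction, and we now fix $K_0$.

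By Lemma 4, $S(\bar G_n)\ge c\varepsilon$. Therefore $S(G_L)\ge c\gamma_0/(sN)$, and (11) yields $R\le KsN$.

*The cost.* By Lemmas 5 and 1,
$$
\frac1N\ln\frac{d\Pi}{d\mathbb P}\le\sum_{n\le l<L}\Big(I+s(\lambda_l+\theta)+K(\lambda_l+\theta)^2\Big)+Ks .
$$
Here $\sum(\lambda_l+\theta)\le\theta-\ln(s\varepsilon)$. Also $\sum(\lambda_l+\theta)^2\le K\delta^2n+o(1)\le Ks$, because $\delta\le\varepsilon$. The right side is thus at most $\mathcal F+Ks$. Integrating $\ell\,d\mathbb P/d\Pi$ over the event proves the claim. ∎

### D.3 A bound for every outcome

Let $l_0=\lceil\xi\rceil$. For a pair $e$, let $\Pi_e$ be untilted for $l<l_0$ and use the pair tilt on $e$ with $\lambda=-\theta$ afterwards.

**Proposition 9.** *Let $\theta\in(0,\varepsilon)$ with $\varepsilon-\theta\le\delta_0$, and let $L>l_0$ be arbitrary. For every outcome,*
$$
\frac1N\ln\frac{d\Pi_e}{d\mathbb P}\ge LI+s\ln\frac{\mathrm e^{\theta L}d_e^{(L)}}\varepsilon+cs\sum_{l_0\le l<L}d_e^{(l)}-c_*\mathcal E-Ks .
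$$

**Proof.** We apply Appendix C to the two inputs of $e$ alone. Let $q_l$ be the mean of their variances, and let $d_l$ be their distance.

*One layer.* The normalizer $\ln\mathbb E\mathrm e^U$ is a smooth function $k(q_l,\rho_l,\eta_l)$. It is even in each of $\rho$ and $\eta$, and it is $O(s)$ together with its derivatives. We claim that
$$
k(q_l,\rho_l,\eta_l)\le k_0-u(q_l-q)-csd_l+Ks(p_l^2+\rho_l^2).\tag{13}
$$
This is trivial if $p_l\ge g_b/2$. Otherwise $(q,0,\eta_l)$ describes a valid covariance, because $q_l-d_l/4=\operatorname{Var}m_e\ge g_b$. Taylor expansion around this point and the third equation of (1) give
$$
k(q_l,\rho_l,\eta_l)=k(q,0,\eta_l)+\big(-u+O(sd_l)\big)(q_l-q)+O\big(s(p_l^2+\rho_l^2)\big).
$$
The function $k-\mathbb EU$ is even in $\eta$ and is $O(s^2)$ together with its derivatives. Hence, by Lemma 4(i),
$$
k(q,0,\eta_l)-k_0=t\big(F_q(d_l)/d_l-\chi(q)\big)+O(s^2d_l)\le-csd_l .
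$$
Young's inequality absorbs the term $O(sd_lp_l)$, and (13) follows.

*The tilted layers.* By (5), layer $l\ge l_0$ contributes $t\,d_{l+1}/d_l-uq_{l+1}-k$ to the left side of the proposition. Insert (13) and the inequality $tx\ge s(1+\theta+\ln x)$. The terms in $\ln d_l$ and $q_l$ telescope, which leaves the lower bound
$$
(L-l_0)(I+s\theta)+s\ln\frac{d_L}{d_{l_0}}+cs\sum d_l-Ks\sum(p_l^2+\rho_l^2)-Ks ,
$$
with sums over $l_0\le l<L$. We have $l_0(I+s\theta)\le Ks$. By Lemma 7, $\sum(p_l^2+\rho_l^2)\le K(s^2\sum d_l+\mathcal E+s^2)$. For small $\delta_0$, the corresponding term costs at most half of $cs\sum d_l$, plus $c_*\mathcal E/2+Ks$.

*The first layers.* It remains to show that $s\ln d_{l_0}\le s\ln\varepsilon+c_*\mathcal E/2+Ks$. For $l<l_0$, smoothness and Lemma 4(i) give
$$
[\psi_e^2]_l\le1-cd_l+w_l,\qquad w_l=K(p_l+|\rho_l|)+\Delta_l ,
$$
where the case $p_l\ge g_b/2$ is again trivial. Thus $1/d_{l+1}\ge\mathrm e^{-w_l}(1/d_l+c)$, and so $\ln d_{l_0}\le\ln\varepsilon+K+\sum_{l<l_0}w_l$. By Lemma 7, $\sum_{l<l_0}w_l\le K(\sqrt{l_0\mathcal E}+\mathcal E)$. Young's inequality and $s^2l_0\le Ks$ finish the proof. ∎

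## E The lazy phases

We first show that, for the untilted law, the event $\mathcal L=\{\mathcal E\le L^{-2}\}$ implies laziness. On $\mathcal L$, Lemma 7 gives $\sum_l(p_l+\varrho_l+\Delta_l)\le KL^{-1/2}$. Moreover,
$$
\ln d_e^{(l+1)}=\ln F(d_e^{(l)})+O(p_l+\varrho_l+\Delta_l).
$$
The map $\ln d\mapsto\ln F(d)$ is $K$-Lipschitz, and by concavity it is $1$-Lipschitz for $d\le2q_*$. By Lemma 4(ii), errors are amplified during boundedly many steps only. Hence $\max_{l,e}|\ln(d_e^{(l)}/\bar d^{(l)}_e)|\to0$ on $\mathcal L$.

It follows that (4) also holds for $C^{(L)}$, with a smaller constant. The centered kernel then has $P-1\ge2$ comparable eigenvalues, so its alignment with a rank-one matrix is bounded away from one.

By (7), $\mathbb P(\mathcal L^c)\le3^L\exp(-2c_*N/L^2)$. To prove laziness it therefore suffices to show that, for some fixed $b>0$,
$$
d\mathbb Q/d\mathbb P\le\exp(N^{1-b})\quad\text{on an event of posterior probability tending to one.}\tag{14}
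$$

**Proof of Theorem 1(a).** On $\mathcal L$, Lemma 4 and (11) give $R\le M\gamma_0L\,(N/\gamma_0)^{\tau/\xi}$. This is polynomially smaller than $N$. So $\mathcal Z\ge\exp(-N^{1-b})$ for some $b>0$, and $\ell\le1$ gives (14). ∎

**Proof of Theorem 1(c).** For $\theta'\in(\theta,\varepsilon)$, let $I_{\theta'}$ be the value of $I$ at $\lambda=-\theta'$. Proposition 9, applied with $\theta'$ to each pair, and (7) give
$$
\mathbb P\big(\hat\eta^2>\mathrm e^{-\theta'L}/\gamma_0\big)\le\exp\big(-NL(I_{\theta'}-o(1))\big).\tag{15}
$$
By (10), $\ell\ge\exp(-V/(2\kappa)-K\sqrt N)$ everywhere. Choose $\theta'$ so close to $\theta$ that $I_{\theta'}>\limsup V/(2\kappa NL)$. The event in (15) then has vanishing posterior probability.

On its complement, $\hat\eta^2$ is polynomially smaller than $1/N$, while $1/\kappa\le MNL$. So $\hat\eta^2/\kappa^2$ is polynomially smaller than $N$, and (10) gives (14).

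Given the hidden layers, $f_\alpha-f_\beta$ has posterior variance at most $\hat d_e$. Its squared posterior mean is at most $\hat d_eR\le K\hat\eta^2/\kappa$. Both tend to zero. ∎

**Proof of Corollary 3.** By (10) and (15), the integral of $\ell$ over the set on the right is at least $\frac12\exp(-V/(2\kappa)-K\sqrt N)$. The integral over the set on the left is at most
$$
\exp\big(-V/(2\kappa)+Ka/\kappa-NL(I_{\theta'}-o(1))\big).
$$
Take $\theta'$ close to $\theta$ and $a$ small. ∎

## F The learning phase

We prove Theorem 1(b) and Theorem 2 together. Note that $\kappa N\to0$ in this phase.

### F.1 Comparison of the posterior with the tilted law

Let $e$ be a between-class pair, and put $X_e=sN\hat d_e$. Since $\mathrm e^{\theta L}\ge N/\gamma_0$, Proposition 9 gives
$$
\ell\,\frac{d\mathbb P}{d\Pi_e}\le\exp\Big(-N\mathcal F+KsN+c_*N\mathcal E-sN\ln X_e-csN\sum_{l_0\le l<L}d_e^{(l)}-\frac R2\Big).\tag{16}
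$$

Let $\mathcal B$ be the event that $\hat d_e\ge\kappa$ for all between-class pairs. We show that $\mathbb Q(\mathcal B)\to1$. By the hypothesis and (10), there is a fixed $a>0$ such that $\hat\eta^2\le a\kappa$ implies $R/2\ge(1+a)NLI$. By Proposition 8, this event has vanishing posterior probability.

If instead $\hat\eta^2>a\kappa$, the triangle inequality gives a between-class pair with $\hat d_e\ge a\kappa/4$. On $\mathcal B^c$ we also have $R\ge4/(3\kappa)$. Put $x=1/(\kappa sN)$, which tends to infinity. By (16), (7) and Proposition 8, this part of $\mathcal B^c$ has posterior probability at most
$$
P^2\,3^L\exp\big(sN(K+\ln(4x/a)-2x/3)\big)\to0 .
$$

On $\mathcal B$ we have $R/4\ge sN/(3X_e)$, and $-\ln X-1/(3X)$ is bounded above. Integrating (16) over $\mathcal B$ gives $\mathcal Z\le\exp(-N\mathcal F+KsN)$. Together with Proposition 8, this proves the formula for the evidence.

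Dividing (16) by $\mathcal Z$ and applying Cauchy–Schwarz with (7) gives, for every event $\mathcal H$,
$$
\mathbb Q(\mathcal H\cap\mathcal B)\le\mathrm e^{KsN}\,\Pi_e(\mathcal H)^{1/2}.\tag{17}
$$
In (16) we may also retain any one of the terms $R/4$, $sN\ln X_e$ and $csN\sum d_e^{(l)}$. Hence there is a constant $K_1$ such that, with posterior probability tending to one, every between-class pair satisfies
$$
R\le K_1sN,\qquad X_e\le K_1,\qquad\sum_{l_0\le l<L}d_e^{(l)}\le K_1,\qquad\mathcal E\le K_1s .\tag{18}
$$
Here $\mathcal E$ refers to $\Pi_e$, and its bound follows from (17) and (7). We work on this event from now on.

Given the hidden layers, $Y-f$ has posterior covariance at most $\kappa\,\mathrm{Id}$. Its mean $\kappa(\hat C+\kappa)^{-1}Y$ has squared norm at most $\kappa R\to0$. Thus $f\to Y$.

### F.2 Between-class distances and the law of a neuron

Apply Appendix C to $\Pi_e$ and the set of all inputs. Every distance is at most four times the largest between-class distance. So (18) and Lemma 7 give
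$$
\sum_{l_0\le l<L}\eta_l^2\le K,\qquad\sum_{l<L}(p_l^2+\varrho_l^2+\Delta_l^2)\le Ks .\tag{19}
$$
In particular, $c\le[\psi_{e'}^2]_l\le K$ for all pairs and layers. For $l\ge l_0$, (6) gives $\ln[\psi_e^2]_l=-\theta+O(\Xi_l+\Delta_l)$. Summing and applying Cauchy–Schwarz proves Theorem 2(i).

For $l\ge l_0$, the smoothness established in the proof of Lemma 5 gives
$$|\langle\Phi\rangle_{C^{(l)}}-\langle\Phi\rangle|\le M(p_l+\varrho_l+\eta_l).$$
Lemma 6 and (17) give $\sum_l\Delta_l(\Phi)^2\le M$ with posterior probability tending to one. Since $l_0$ is fixed, (19) now proves Theorem 2(ii).

### F.3 Within-class distances

Let $e'=(\alpha,\beta)$ be a within-class pair, and let $e=(\alpha,\gamma)$ be a between-class pair. Put
$$
\Gamma_l=\Gamma^{(l)}_{ee'},\qquad y_l=1-\Gamma_l^2,\qquad\Omega_l=d^{(l)}_{e'}/d^{(l)}_e .
$$
The tilt tends to make the two differences parallel. We show that the labels prevent this until $\Omega$ reaches the noise level.

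*Condition at the output.* Test (9) with $x=(\mathbf 1_\alpha-\mathbf 1_\gamma)-\Gamma_L\Omega_L^{-1/2}(\mathbf 1_\alpha-\mathbf 1_\beta)$, where $\mathbf 1_\alpha$ is a unit coordinate vector. This gives
$$4/R\le\hat d_ey_L+4\kappa(1+1/\Omega_L).$$
By (18) and $\kappa N\to0$, and for $4K_1s\le1$,
$$
y_L\le2/K_1^2\quad\Longrightarrow\quad\Omega_L\le\kappa N .\tag{20}
$$

*One layer.* By Theorem 2(i), there is $l_1\ge l_0$, independent of $N$, with $\sum_{l\ge l_1}\eta_l^2\le s$. Let $\omega\in(0,1)$ be a constant chosen below. Define
$$
\Phi_\omega=\frac{(\psi_{e'}-\Gamma_l\psi_e)^2}{y_l+\omega}\quad\text{if }\eta_l^2\le\omega,\qquad\Phi_\omega=0\quad\text{otherwise}.
$$
We have
$$\psi_{e'}-\Gamma_l\psi_e=\sqrt g\,\phi'(m)(z_{e'}-\Gamma_lz_e)+O\Big(\eta_l\Big(1+\sum_{e''}z_{e''}^2\Big)\Big),$$
and $z_{e'}-\Gamma_lz_e$ has variance $y_l$. So $\Phi_\omega$ satisfies the hypotheses of Lemma 6, with constants independent of $\omega$.

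Put $w_l=p_l+\varrho_l+\eta_l+\Delta_l+|\Delta_l(\Phi_\omega)|$. If $s\le c\omega^2$, then Lemma 6, (17) and (19) give, with posterior probability tending to one,
$$
\sum_{l_1\le l<L}w_l^2\le Ks\le\omega^2,\tag{21}
$$
where $K$ does not depend on $\omega$.

For $l\ge l_1$, (6) gives
$$
[\psi_e^2]=A+O(w_l),\quad[\psi_e\psi_{e'}]=A\Gamma_l+O(w_l),\quad[\psi_{e'}^2]=A\,D_l+O(w_l),
$$
where $D_l=1-y_l(1-\mathrm e^{-r})$. Since $w_l\le\omega$, (6) also gives the finer estimate
$$
[(\psi_{e'}-\Gamma_l\psi_e)^2]=By_l+O\big(w_l(y_l+\omega)\big).
$$
The Gram determinant of $\psi_e$ and $\psi_{e'}$ is unchanged when $\Gamma_l\psi_e$ is subtracted from $\psi_{e'}$. Hence (5) yields
$$
y_{l+1}=\frac{\mathrm e^{-r}y_l}{D_l}+O\big(w_l(y_l+\omega)\big),\quad\Gamma_{l+1}=\frac{\Gamma_l}{\sqrt{D_l}}+O(w_l),\quad\ln\frac{\Omega_{l+1}}{\Omega_l}=\ln D_l+O(w_l).\tag{22}
$$

Let $l_*$ be the first $l\in[l_1,L]$ with $y_l\le\omega$, and let $l_*=L$ if there is none.

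*Before $l_*$.* For $l_1\le l<l_*$, (22) gives $|\Gamma_{l+1}|\ge(1+\omega r/4)|\Gamma_l|-Kw_l$. Iterating backwards from $|\Gamma_{l_*}|\le1$ and using (21), we obtain $\sum_{l_1\le l<l_*}\Gamma_l^2\le M$. Since $\ln D_l=-r+O(\Gamma_l^2)$, and the first $l_1$ layers contribute a bounded amount,
$$
|\ln\Omega_l+rl|\le M\sqrt l\qquad(1\le l\le l_*).\tag{23}
$$

*After $l_*$.* If $y_l\le\omega$, then $y_{l+1}\le2\omega$. If $\omega<y_l\le\frac12$, then
$$
y_{l+1}\le y_l(1-r/3+Kw_l)\le y_l\exp(Kw_l^2/r).
$$
By (21) and $r\asymp s$, the sum $\sum w_l^2/r$ is bounded by a constant independent of $\omega$. So $y_l\le K_2\omega$ from $l_*$ onwards, where $K_2$ does not depend on $\omega$, provided $K_2\omega\le\frac12$. Choose $\omega$ with $K_2\omega\le\min\{\frac12,2/K_1^2\}$, and then decrease $\delta_0$ so that $s\le c\omega^2$. By (20), $l_*<L$ implies $\Omega_L\le\kappa N$.

*Alignment.* If $l_*=L$, then (23) gives $\Omega_L\to0$. If $l_*<L$, then $\Omega_L\le\kappa N\to0$. By the triangle inequality, all between-class distances in the last layer are then asymptotically equal. With the centering matrix $H=\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}/P$, it follows that
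$$HC^{(L)}H/d_e^{(L)}\to\tfrac14HYY^{\mathsf T}H.$$
The alignment tends to one, which completes the proof of Theorem 1(b).

*Equi-separation.* Suppose that $\kappa N\le\mathrm e^{-rL}$ and $l_*<L$. For $l\ge l_*$ we have $y_l\le\frac12$, and hence $-r/2\le\ln D_l\le0$. By (22) and (23),
$$
-rL\ge\ln\Omega_L\ge-rl_*-\tfrac r2(L-l_*)-M\sqrt L .
$$
Therefore $L-l_*\le M\sqrt L$, and (23) extends to all $l\le L$ with a larger $M$. By Theorem 2(i), $e$ may be replaced by any other between-class pair. This proves Theorem 2(iii). ∎
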